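# Tight Lower Bounds for Learning the Step Size of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Roughgarden showed that $\tilde O(H^3/\epsilon^2)$ samples suffice to learn a step size for gradient descent whose expected number of iterations is within $1+\epsilon$ of optimal, where $H$ bounds the number of iterations. Their learner searches an exponentially large grid. This paper shows that the cubic bound, the additive 1, and the exponential search are all necessary. This is so in two dimensions, for every fixed condition number above 1, and for steps below $1/L$, where every iteration is a strict contraction.

In this regime the optimal error from $s$ samples is $1+\Theta(H\min\{1,\sqrt{H/s}\})$. The largest permitted step achieves an explicit approximation ratio $\Lambda$. For every better ratio we determine the exponent of the query complexity, and grid search attains it. For regularized Huber regression, every better ratio is NP-hard. In contrast, for analytic losses such as the logistic loss, $O(H^2\log H/\epsilon^2)$ samples and polynomial time suffice.

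## 1 Introduction

Small steps are supposed to be the easy case. On an $L$-smooth, strongly convex function, a gradient step of size less than $1/L$ brings any two points closer together. If the function is quadratic, a larger step in this range is never worse than a smaller one. How hard can it be to choose among such steps?

Gupta and Roughgarden [5] posed the choice of step size as a learning problem. A learner sees samples from an unknown distribution over objectives and seeks a step size with nearly optimal expected iteration count. Their solution uses $\tilde O(H^3/\epsilon^2)$ samples, a factor $H$ more than it takes to evaluate one step size. Its error guarantee never drops below one iteration, and it tries exponentially many candidates. They also asked whether brute-force search can be proved necessary in algorithm selection.

This paper shows that none of the three costs can be avoided, even for small steps. The reason is that, on an interval of step sizes, the iteration count can be prescribed almost arbitrarily at exponentially fine resolution (Theorem 3.4). The mechanism needs no instability. An exponentially small displacement in a slowly contracting direction eventually dominates the gradient, and it delays termination by $\Omega(H)$ iterations. From this we obtain the optimal learning error (Theorem 3.8) and the optimal tradeoff between queries and approximation (Theorem 3.9).

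We then turn to objectives with short, familiar descriptions. On a Huber regression problem, gradient descent can extract $\Omega(H)$ bits from its own step size and evaluate a formula on them. It is therefore NP-hard to beat the approximation ratio of always taking the largest step (Theorem 4.4). For analytic losses, interpolation replaces brute-force search and saves a factor $H/\log H$ in samples (Theorem 4.6).

**Paper Organization.** Section 2 describes three motivating questions and the earlier work on each. Section 3 proves the tight bounds for general objectives, and its central construction is in Section 3.3. Section 4 gives negative and positive results for regression. Section 5 lists open problems. Appendix A extends the sample lower bound to large steps and moderate accuracy.

## 2 Motivating Scenarios

### 2.1 Example #1: Learning from Past Instances

Suppose a solver will be run on many related problems. How many must be collected before fixing its step size? After [5], Jiao, Liu and Chen [7] proved an $\tilde O(H^3/\epsilon^2)$ bound for a different cost measure. They remark that the additive 1 in [5] cannot be removed because iteration counts are integers. Integrality alone does not imply this. Indeed, Sharma [10] obtains error $\epsilon$ from $O(H^3\log(pnk)/\epsilon^2)$ samples for piecewise polynomial objectives with $p$ boundaries, $n$ variables and degree $k$.

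The closest lower bounds that we know are also due to Sharma [11]. They include $\Omega(H)$ bounds on statistical capacity for piecewise quadratic objectives, obtained from an expanding gradient map. Our constructions in Sections 3 and 4 use contractions and satisfy all the hypotheses of [5].

### 2.2 Example #2: Grid Search

A step size is often chosen by trying every value on a grid. For a quadratic objective, Wang et al. [13] show that the final loss has a unique minimizing step size, which a gradient method can find. For smooth, strongly convex objectives, we show that no method with access to values and gradients has a better exponent than a uniform grid.

### 2.3 Example #3: Regression

A tuner that can read the data defining an objective is not bound by a query lower bound. Sharma [11] proves that exact empirical risk minimization over one step size is NP-hard for piecewise quadratic objectives that may be discontinuous. We find the exact threshold of approximability for a standard smooth convex objective, at every fixed condition number above 1. Like the reductions in [11], ours encodes a truth assignment in one real parameter.

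## 3 PAC Learning a Step Size

### 3.1 The Basic Model

We normalize the smoothness constant $L$ to 1. The model has four ingredients.

1. A constant $m\in(0,1)$, a constant interval $I=[\rho_\ell,\rho_u]\subset(0,1)$ of positive length, and a tolerance $\nu$.
2. Instances $x=(f,z_0)$, where $f$ is 1-smooth and $m$-strongly convex, and $z_0$ is within distance 1 of its minimizer.
3. For $\rho\in I$, the iterates $z_{t+1}=z_t-\rho\nabla f(z_t)$ and the gradient norms $G_t(\rho)=\|\nabla f(z_t)\|$.
4. The performance measure $\mathrm{cost}(\rho,x)=\min\{t:G_t(\rho)\le\nu\}$. Its minimum over $I$ is $\mathrm{OPT}(x)$.

We omit $x$ when it is clear. Put
$$\lambda(v)=-\ln(1-v),\quad c=m\rho_\ell,\quad R=\ln\frac1\nu,\quad H=\Big\lceil\frac R{\lambda(c)}\Big\rceil,\quad \Lambda=\frac{\lambda(\rho_u)}{\lambda(m\rho_u)}.$$
For example, $m=1/10$ and $\rho_u=1/2$ give $\Lambda\approx13.5$. Throughout, $\nu$ is sufficiently small. Asymptotic notation hides dependence on $m$, $I$ and other declared constants, so $H=\Theta(R)$.

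The gradient step is the gradient of the convex, $(1-m\rho)$-smooth function $\|z\|^2/2-\rho f(z)$. It is therefore $(1-m\rho)$-Lipschitz. Since $\rho G_t=\|z_{t+1}-z_t\|$ and $f$ is 1-smooth,
$$(1-\rho)G_t\le G_{t+1}\le(1-m\rho)G_t. \tag{1}$$
Also $G_0\le1$, so every cost is at most $H$. The guaranteed progress condition of [5], that each step shrinks the distance to the minimizer by a factor $1-c$, holds as well.

**Definition 3.1.** The *error* of $\rho$ for a distribution over instances is $\mathbf E[\mathrm{cost}(\rho,x)]-\inf_{\rho'\in I}\mathbf E[\mathrm{cost}(\rho',x)]$. A learner *achieves error $e$ from $s$ samples* if, for every distribution, its output on $s$ independent samples has error at most $e$ with probability at least $2/3$.

Learners may be randomized, and they see complete descriptions of their samples.

### 3.2 Grids

We first sharpen the discretization of [5] for this model.

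**Lemma 3.2.** *For every instance and every $\rho\in I$:*

*(a) $\mathrm{cost}(\rho_u)\le\lceil\Lambda\,\mathrm{cost}(\rho)\rceil$.*

*(b) If $1\le\alpha\le\Lambda$, $\rho'\in I$, and $0\le\rho'-\rho\le c\,\nu^{1-\alpha/\Lambda}/(\alpha H+2)$, then $\mathrm{cost}(\rho')\le\lceil\alpha\,\mathrm{cost}(\rho)\rceil+1$.*

*Proof.* Let $j=\mathrm{cost}(\rho)$. If $j=0$, all costs are zero. Otherwise (1) gives $(1-\rho)^j\le\nu/G_0$. The convex function $(1-m\rho)^\Lambda$ agrees with $1-\rho$ at $0$ and at $\rho_u$, so it is at most $1-\rho$ in between. Since $G_0\le1$,
$$G_0(1-m\rho)^{\alpha j}\le G_0(\nu/G_0)^{\alpha/\Lambda}\le\nu^{\alpha/\Lambda}. \tag{2}$$
Taking $\alpha=\Lambda$ and applying (1) to $\rho_u\ge\rho$ proves (a).

For (b), let $\delta_t$ be the distance between the two trajectories at time $t$. Then
$$\delta_{t+1}\le(1-m\rho)\delta_t+(\rho'-\rho)G_0(1-m\rho)^t,$$
so $\delta_t\le(\rho'-\rho)\,tG_0(1-m\rho)^{t-1}$. At $t=\lceil\alpha j\rceil+1$, inequality (2) gives $\delta_t\le c\nu$, and (1) gives $G_t(\rho)\le(1-c)\nu$. Hence $G_t(\rho')\le\nu$. ∎

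Let $N_\alpha\subset I$ be the uniform grid through $\rho_u$ with the spacing in (b). It has $O(H\nu^{-(1-\alpha/\Lambda)})$ points.

### 3.3 Programming the Iteration Count

Fix rational constants $m<\mu<a<1$, the *slow* and *fast* curvatures. Fix $\rho_w\in(\rho_\ell,\rho_u)$ so close to $\rho_u$ that
$$(1-a\rho_w)^2<1-a\rho_u\qquad\text{and}\qquad a\rho_w>\mu\rho_u,$$
and let $W=[\rho_w,\rho_u]$. These choices can make $\lambda(a\rho_w)/\lambda(\mu\rho_u)$ arbitrarily close to $\Lambda$. Write $q=q(\rho)=1-a\rho$ and $r=r(\rho)=1-\mu\rho$, with values $q_u,r_u$ at $\rho_u$.

The key construction uses the first iteration to record $\rho$ in a fast coordinate $\xi$. The second iteration writes a chosen function of $\rho$ into a slow coordinate $y$.

**Lemma 3.3.** *Let $\eta>0$ be a sufficiently small constant, and let $h:I\to[0,\eta]$ be $\eta$-Lipschitz. There is an instance on $\mathbb R^2$, with minimizer $0$, whose iterates $z_t=(\xi_t,y_t)$ satisfy the following for $t\ge2$.*

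*(a) For all $\rho\in I$, $y_t\ge\rho h(\rho)r^{t-2}$, and hence $G_t\ge m\rho h(\rho)r^{t-2}$.*

*(b) For all $\rho\in W$, $z_t=(q^t/4,\ \rho h(\rho)r^{t-2})$ and $\nabla f(z_t)=(a\xi_t,\mu y_t)$.*

*Proof.* Choose rational constants $b_1,b_2$ with $q(\rho_w)^2<b_1<q_u$ and $q(\rho_\ell)<b_2<1$. Define $p:\mathbb R\to[0,\eta]$ by $p(q(\rho)/4)=h(\rho)$ for $\rho\in I$, by $p=0$ outside $(b_1/4,b_2/4)$, and by linear interpolation on the two gaps. Then $p$ is $O(\eta)$-Lipschitz. With $P(v)=\int_0^vp$, set
$$f(\xi,y)=\frac a2\xi^2+\frac\mu2y^2-\frac12P(\xi+y)+\frac12P(\xi-y),\qquad z_0=(1/4,0).$$
The last two terms have an $O(\eta)$-Lipschitz gradient that vanishes at $0$. So for small $\eta$ this is a valid instance with minimizer $0$.

On the axis, $\nabla f(\xi,0)=(a\xi,-p(\xi))$. Thus $z_1=(q/4,0)$ and $z_2=(q^2/4,\rho h(\rho))$. Since $p\ge0$, we have $\partial_yf\le\mu y$ everywhere, and so $y_{t+1}\ge ry_t$. Strong convexity gives $G_t\ge m\|z_t\|$, which proves (a).

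For $\rho\in W$ and small $\eta$ we have $\xi_2\pm y_2\le b_1/4$. From then on only the quadratic terms act, and both coordinates shrink. This proves (b). ∎

**Theorem 3.4 (Universality of Iteration Counts).** *There are constants $0<C_1<C_2$ and $\beta>0$ with the following property. For every $e^{\beta R}$-Lipschitz function $\varphi:W\to[C_1R,C_2R]$, some instance on $\mathbb R^2$ has*
$$\mathrm{cost}(\rho)=\lceil\varphi(\rho)\rceil\ \text{ on }W,\qquad \mathrm{cost}(\rho)\ge\varphi(\rho_w)-O(1)\ \text{ on }I\setminus W.$$

*Proof.* Choose $1/\lambda(a\rho_w)<C_1<C_2<1/\lambda(\mu\rho_u)$, and let $2\beta=1-C_2\lambda(\mu\rho_u)$. For $\rho\in W$ and real $T\in[C_1R,C_2R]$ we have $q^T\le\nu$. So the equation
$$(aq^T/4)^2+(\mu\rho kr^{T-2})^2=\nu^2 \tag{3}$$
has the positive solution
$$k(\rho,T)=\frac{\nu r^{2-T}}{\mu\rho}\sqrt{1-\Big(\frac{aq^T}{4\nu}\Big)^2},$$
whose radicand lies in $[15/16,1]$. We have $k=O(e^{-2\beta R})$, $|\partial_T\ln k|=O(1)$ and $|\partial_\rho\ln k|=O(R)$.

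Set $h(\rho)=k(\rho,\varphi(\rho))$ on $W$, and $h=h(\rho_w)$ to the left of $W$. Both the size and the Lipschitz constant of $h$ are $O(e^{-\beta R})$, so Lemma 3.3 applies.

Let $\rho\in W$ and $k=h(\rho)$. The left side of (3) is strictly decreasing in $T$. It equals $G_T^2$ at integers $T\ge2$, and it equals $\nu^2$ at $T=\varphi(\rho)$. Hence the cost is $\lceil\varphi(\rho)\rceil$. For $\rho<\rho_w$, Lemma 3.3(a) gives $G_t=\Omega(\nu\,r(\rho_w)^{t-\varphi(\rho_w)})$, which proves the second claim. ∎

### 3.4 Application: The Optimal Learning Error

We isolate the property that the lower bound uses.

**Definition 3.5.** For positive integers $\Delta$ and $d$, a class of instances is *$(\Delta,d)$-programmable* if there are an integer $T$ and an interval $W\subseteq I$ for which the following holds. Let $\varphi:W\to[T,T+2\Delta]$ be $(6\Delta2^d/|W|)$-Lipschitz and equal to $T+2\Delta$ at the left endpoint of $W$. Then some instance has cost $\lceil\varphi\rceil$ on $W$ and cost greater than $T+\Delta$ off $W$.

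By Theorem 3.4, planar instances are programmable with $T=\lceil C_1R\rceil$, $\Delta=\lfloor(C_2-C_1)R/3\rfloor$ and $d=\lfloor\beta R\rfloor$. Both $\Delta$ and $d$ are $\Theta(H)$.

The next lemma is a standard case of Assouad's method [2]. Put $\gamma=\frac1{10}\min\{1,\sqrt{d/s}\}$. For $\tau\in\{0,1\}^d$, let $\mathcal D_\tau$ draw a pair $(i,b)$, where $i$ is uniform in $[d]$ and the bit $b$ equals $\tau_i$ with probability $(1+\gamma)/2$. Let $\mathcal L_\tau(\sigma)=\Pr[\sigma_i\ne b]$.

**Lemma 3.6.** *If $\tau$ is uniformly random and $\hat\sigma\in\{0,1\}^d$ is computed from $s$ draws from $\mathcal D_\tau$, then $\mathcal L_\tau(\hat\sigma)\ge\mathcal L_\tau(\tau)+\gamma/8$ with probability at least $5/14$.*

*Proof.* For two strings $\tau$ that differ in one bit, the laws of the sample have KL divergence
$$\frac{s\gamma}d\ln\frac{1+\gamma}{1-\gamma}\le\frac{3s\gamma^2}d\le0.03.$$
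By Pinsker's inequality, their total variation distance is at most $1/8$. So each bit of $\hat\sigma$ is wrong with probability at least $7/16$. The fraction of wrong bits is therefore at least $1/8$ with probability at least $(7/16-1/8)/(7/8)=5/14$. Finally, $\mathcal L_\tau(\hat\sigma)-\mathcal L_\tau(\tau)$ is $\gamma$ times this fraction. ∎

To obtain the additive 1, we also hide a saving of one iteration among a large number of decoys.

**Lemma 3.7.** *On a $(\Delta,d)$-programmable class, no learner achieves error less than $1+\Delta\gamma/16$ from $s$ samples.*

*Proof.* Let $\pi=\min\{1/2,\Delta\gamma/16\}$ and $M=\lceil50\pi^{-s}\rceil$. Divide $W$ into $2^d$ equal cells indexed by $\sigma\in\{0,1\}^d$. In the middle third of cell $\sigma$, mark distinct points $\rho_{\sigma,1},\dots,\rho_{\sigma,M}$.

For $i\in[d]$, $b\in\{0,1\}$ and nonempty $S\subseteq[M]$, define on cell $\sigma$
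$$\varphi(\rho)=\min\Big\{T+2\Delta,\ \ T+\Delta\mathbf 1[\sigma_i\ne b]+\frac{6\Delta2^d}{|W|}\min_{k\in S}|\rho-\rho_{\sigma,k}|\Big\}.$$
This function equals $T+2\Delta$ at the ends of every cell, so Definition 3.5 provides an instance $x_{i,b,S}$. Its cost at $\rho_{\sigma,k}$, for $k\in S$, is $T+\Delta\mathbf 1[\sigma_i\ne b]$. Everywhere else in that cell, and everywhere off $W$, its cost is at least one more.

Choose $\tau\in\{0,1\}^d$ and $k^*\in[M]$ independently and uniformly. To generate an instance $x_{i,b,S}$, draw $(i,b)\sim\mathcal D_\tau$. Put $k^*$ in $S$, and include each other index independently with probability $\pi$. The step size $\rho_{\tau,k^*}$ has expected cost $T+\Delta\mathcal L_\tau(\tau)$.

We may give the learner the triples $(i,b,S)$. Conditioned on them, $k^*$ is uniform on the intersection of the $s$ sets. This intersection has size $1+X$, where $X\sim\mathrm{Bin}(M-1,\pi^s)$. So the learner outputs a marked point with index $k^*$ with probability at most
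$$\mathbf E\Big[\frac1{1+X}\Big]\le\frac1{M\pi^s}\le\frac1{50}.$$

Let $\hat\sigma$ be the cell of the output, chosen arbitrarily if the output is off $W$. Unless the output is a marked point with index $k^*$, its expected cost is at least $T+\Delta\mathcal L_\tau(\hat\sigma)+1-\pi$. The sets $S$ are independent of $\tau$ and of the pairs $(i,b)$, so Lemma 3.6 applies. With probability at least $5/14-1/50>1/3$, the error is at least
$$1-\pi+\Delta\gamma/8\ge1+\Delta\gamma/16.$$
By averaging, the same holds for some fixed $\tau$ and $k^*$. ∎

**Theorem 3.8 (Optimal Error for Step Size Learning).** *For every $s\ge1$, the infimum of the errors achievable from $s$ samples is*
$$1+\Theta\Big(H\min\big\{1,\sqrt{H/s}\big\}\Big).$$
*In particular, no finite number of samples achieves error 1. For $\epsilon>0$ up to a small constant times $H$, error $1+\epsilon$ takes $\Theta(H^3/\epsilon^2)$ samples. The lower bounds hold in two dimensions.*

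*Proof.* The lower bound is Lemma 3.7 with $\Delta,d=\Theta(H)$. The upper bound follows [5]. By Lemma 3.2, restricting to $N_1$ loses at most one iteration, and $\ln|N_1|=O(H)$. By Hoeffding's inequality and a union bound, the empirically best grid point has error $1+O(H\sqrt{H/s})$ with probability at least $2/3$. The error is also always at most $H$. ∎

**Remark (Comparison to [5]).** The algorithm in [5] is stated with our stopping rule, while its analysis stops when the distance to the minimizer is at most $\nu$. Our lower bound holds for that rule too: delete the factors $a$ and $\mu$ from (3).

The proof in [5] gives $O(H^2\log|N|/\epsilon^2)$ samples for a grid $N$. In our regime this is $O(H^3/\epsilon^2)$, which Theorem 3.8 matches up to a constant. The $\tilde O$ notation of [5] suppresses powers of $\log(1/\nu)$, and here that logarithm is of order $H$. Appendix A shows that the cubic dependence is also necessary when all the suppressed logarithms are $O(\log H)$.

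**Remark (One Dimension).** On the line, the gradient step is monotone and does not cross the minimizer, so $\rho_u$ is always optimal. Two dimensions are thus the fewest possible.

### 3.5 Application: The Optimality of Grid Search

Now consider a single instance. An *$\alpha$-approximate tuner* outputs, with probability at least $2/3$, a step size of cost at most $\lceil\alpha\,\mathrm{OPT}\rceil+1$. In this section the tuner knows $z_0$ and may query $(f(z),\nabla f(z))$ at any points. By Lemma 3.2(a), ratio $\Lambda$ needs no queries. The lower bound below uses the classical method of hiding a local perturbation (e.g. [9]).

**Theorem 3.9 (Query Complexity of Tuning).** *For every constant $\alpha\in[1,\Lambda)$, the query complexity of $\alpha$-approximate tuning is*
$$(1/\nu)^{\,1-\alpha/\Lambda\pm o(1)}.$$
*Uniform grid search attains the upper bound, and the lower bound holds in two dimensions.*

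*Proof.* Running every step size in $N_\alpha$ takes $O(H^2\nu^{-(1-\alpha/\Lambda)})$ queries, and this suffices by Lemma 3.2.

For the lower bound, fix $0<\theta<1-\alpha/\Lambda$. Choose the constants of Section 3.3 so that $(1-\theta)\lambda(a\rho_w)>\alpha\lambda(\mu\rho_u)$. Let $\delta=\nu^\theta$, and place $N=\Omega(1/\delta)$ disjoint open intervals of length $4\delta$ in $W$.

Let $h_0\equiv\eta\delta$. Let $h_j$ agree with $h_0$ outside the $j$th interval. On that interval, let it linearly interpolate the values $\eta\delta,\,0,\,\eta\delta,\,2\eta\delta,\,\eta\delta$ at five equally spaced points. Let $f_j$ be the objective that Lemma 3.3 builds from $h_j$.

For $j\ge1$, the zero of $h_j$ has cost at most $R/\lambda(a\rho_w)+1$. Every step size outside the $j$th interval has cost at least $(1-\theta)R/\lambda(\mu\rho_u)-O(1)$. A successful output must therefore lie in the $j$th interval.

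Since $h_j-h_0$ has integral zero, the corresponding antiderivatives $P$ differ only on the image of the $j$th interval under $\rho\mapsto q(\rho)/4$. A query at $(\xi,y)$ distinguishes $f_j$ from $f_0$ only if $\xi+y$ or $\xi-y$ lies in this image. That happens for at most two values of $j$.

Fix the coins of a tuner that makes $k$ queries, and run it on $f_0$. For all but $2k$ values of $j$, it gives the same output on $f_j$, and this output is correct for at most one $j$. For uniformly random $j$, the tuner thus succeeds with probability at most $(2k+1)/N$. Hence $k=\Omega(\nu^{-\theta})$. ∎

## 4 Step Sizes for Regression

The hard instances of Section 3.4 have exponentially many pieces or more. This section shows that much of their difficulty survives in objectives of polynomial size, and that it disappears for analytic losses.

### 4.1 The Regression Model

A *loss* is a convex, 1-smooth function $\psi:\mathbb R\to\mathbb R$. A *regression instance* is an instance with objective
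$$f(z)=\frac m2\|z\|^2+\sum_iw_i\,\psi(\langle\mathbf a_i,z\rangle-b_i),$$
where $w_i\ge0$, $\|\mathbf a_i\|\le1$, and $\sum_iw_i\mathbf a_i\mathbf a_i^{\mathsf T}\preceq(1-m)\mathrm{Id}$. These conditions make $f$ 1-smooth and $m$-strongly convex. In computational statements, the constants and the input, including $\nu$, are rationals written in binary.

The *Huber loss* is $\psi(v)=v^2/2$ for $|v|\le1$ and $\psi(v)=|v|-1/2$ otherwise.

### 4.2 An Impossibility Result for the Huber Loss

We turn a formula into a network with one real input, and then have gradient descent evaluate one layer of the network per iteration.

#### 4.2.1 Networks

A *network* has layers $1,\dots,D$. There is one gate in layer 1 and one *output gate* in layer $D$. A gate in layer $t\ge2$ has one or two predecessors, all in layer $t-1$. Every gate has at most two successors.

The *argument* of the first gate is an input $u\in[-1,1]$. The argument of any other gate is the sum of its predecessors' values. The value of gate $g$ is an activation $A_g$ applied to its argument.

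Activations come from a fixed finite set of continuous piecewise linear functions $\mathbb R\to[0,1]$ that have rational corners and vanish outside $(-2,4)$. We specify them only on $[-1,3]$. Write $\mathrm{cl}(v)=\min\{1,\max\{0,v\}\}$. The output gate always uses $\mathrm{cl}(3v-1)$.

The next lemma extracts bits by repeated folding, a device familiar from the theory of neural networks [3, 12].

**Lemma 4.1.** *For all large $n$ there are a map $\sigma:[-1,1]\to\{0,1\}^n$ and points $u^\tau\in[0,1]$, for $\tau\in\{0,1\}^n$, with the following property. From a 3-CNF formula $\Phi$ on $n$ variables, one can build in polynomial time a network of depth $2n$ whose output gate has*

- *argument 1 on input $u$, if $\sigma(u)$ falsifies $\Phi$;*
- *argument 0 on input $u^\tau$, if $\tau$ satisfies $\Phi$.*

*If $\Phi$ is a single literal, the network is a path.*

*Proof.* Let $u_1=\mathrm{cl}(u)$ and $u_{i+1}=\mathrm{cl}(\min\{3u_i,3-3u_i\})$. Set $\sigma(u)_i=1$ exactly when $u_i>1/2$. The recursion maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Working backwards from $i=n$, we find an input $u^\tau$ for which $u_i$ lies in the first interval when $\tau_i=0$ and in the second when $\tau_i=1$.

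Give the literal "$X_i=0$" the alarm $\mathrm{cl}(6u_i-2)$, and give "$X_i=1$" the alarm $\mathrm{cl}(4-6u_i)$. An alarm equals 1 whenever $\sigma(u)$ falsifies its literal. It equals 0 at $u^\tau$ whenever $\tau$ satisfies its literal.

Compute the AND of the alarms in each clause with the activation $\mathrm{cl}(v-1)$. Compute the OR over all clauses with a binary tree of gates $\mathrm{cl}(v)$, and feed the result to the output gate. Gates $\mathrm{cl}(v)$ with one predecessor copy and delay values. There are $O(n^3)$ distinct clauses, so the depth is $n+O(\log n)$, which we pad to $2n$. Finally, delete the gates that do not feed the output. ∎

#### 4.2.2 A Hard Example for Huber Regression

It is convenient to build objectives from squared hinges of either sign. Write $v_+=\max\{v,0\}$.

**Lemma 4.2.** *Let*
$$f(z)=\frac12z^{\mathsf T}Qz+\frac12\sum_j\gamma_j(\langle\mathbf a_j,z\rangle-b_j)_+^2,$$
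*where $\mu\,\mathrm{Id}\preceq Q\preceq a\,\mathrm{Id}$, $\|\mathbf a_j\|\le1$, $0\le b_j\le1/2$, and*
$$\sum_j|\gamma_j|\mathbf a_j\mathbf a_j^{\mathsf T}\preceq\tfrac13\min\{\mu-m,\,1-a\}\,\mathrm{Id}.$$
*On the ball $\|z\|\le1/2$, the function $f$ agrees up to a constant with a Huber regression objective that can be computed in polynomial time. Its number of data points is linear in the dimension plus the number of hinges.*

*Proof.* For $|v|\le1$ the Huber loss satisfies
$$\psi(v)=v^2/2,\qquad \psi(v+2)=v+3/2,\qquad \psi(v-1)+\psi(v+2)=v_+^2/2+2.$$
The third identity represents each hinge with $\gamma_j>0$. If $\gamma_j<0$, write $v=\langle\mathbf a_j,z\rangle-b_j$ and use
$$\gamma_jv_+^2=|\gamma_j|(-v)_+^2+2|\gamma_j|b_j\langle\mathbf a_j,z\rangle-|\gamma_j|\langle\mathbf a_j,z\rangle^2-|\gamma_j|b_j^2.$$
The third and second identities represent the first two terms on the right. So far, the total weight on the vectors $\pm\mathbf a_j$ is at most $3|\gamma_j|$.

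After the regularizer is set aside, what remains is $\frac12z^{\mathsf T}Mz$, where
$$M=Q-m\,\mathrm{Id}-\sum_{\gamma_j<0}|\gamma_j|\mathbf a_j\mathbf a_j^{\mathsf T},\qquad 0\prec M\preceq(a-m)\mathrm{Id}.$$
A rational $LDL^{\mathsf T}$ factorization, rescaled, writes $M=\sum_kw_k\mathbf v_k\mathbf v_k^{\mathsf T}$ with $w_k>0$ and $\|\mathbf v_k\|\le1$. The first identity represents these terms. The weighted sum of all the outer products is at most $(a-m)\mathrm{Id}+(1-a)\mathrm{Id}$, as required. ∎

Both objectives have minimizer $0$. By contraction, their trajectories from a point of the ball stay in the ball and coincide.

The simulation below gives successive layers geometrically decreasing scales. That idea goes back to Krentel [8] and is used for quadratic programs by Fearnley et al. [4]. Here the decay of the iterates also serves as a clock, so that each gate acts in only one iteration.

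**Lemma 4.3.** *There is a constant $K$ such that, for all large $n$ with $Kn\le R\le n^2$, there are numbers*
$$T_{\rm lo}=\frac R{\lambda(a\rho_u)},\qquad T_{\rm hi}=\frac{R-O(n)}{\lambda(\mu\rho_u)}\ge T_{\rm lo}+\Omega(R),$$
*a map $\sigma:I\to\{0,1\}^n$, and step sizes $\rho_\tau$, for $\tau\in\{0,1\}^n$, with the following property. From a 3-CNF formula $\Phi$ on $n$ variables, one can build in polynomial time a Huber regression instance with*
$$\mathrm{cost}(\rho)\ge T_\Phi(\sigma(\rho))-O(1)\ \text{ for all }\rho\in I,\qquad \mathrm{cost}(\rho_\tau)\le T_\Phi(\tau)+O(1)\ \text{ for all }\tau.$$
*Here $T_\Phi(\tau)$ is $T_{\rm lo}$ if $\tau$ satisfies $\Phi$, and $T_{\rm hi}$ otherwise. If $\Phi$ is a single literal, the instance has $O(n)$ variables and data points.*

*Proof.* Take the network of Lemma 4.1, with $D=2n$. Fix a small rational constant $\eta\le r_u$, and then a large integer constant $C$. Set
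$$\omega=2^{-CD},\qquad \rho_0=\rho_u-\omega,\qquad q_0=q(\rho_0),\qquad k_t=\omega^2\eta^t.$$
Let $B=5/(a\rho_\ell)$, so that $1/q_0-1\ge1-q_0\ge5/B$. Let $B_1=q_0/(a\omega)\ge B$, and let $B_t=B$ for $t\ge2$.

**The objective.** It is a sum of two blocks on disjoint coordinates. The *guard block* is the instance of Lemma 3.3 with
$$h(\rho)=\eta\min\{\omega,(\rho_0-\rho)_+\}.$$

The *network block* has one coordinate of curvature $a$ for each gate, and one further coordinate $y'$ of curvature $\mu$. Let $Q$ be the diagonal matrix of these curvatures. Let $\mathbf a_g$ be the 0/1 indicator vector of gate $g$ and its predecessors, together with $y'$ if $g$ is the output gate. For $g$ in layer $t=t(g)$, define its *reading*
$$U_g(z)=B_t-\langle\mathbf a_g,z\rangle/k_{t-1}.$$
The gradient of the block is
$$Qz+\sum_g\frac{k_{t(g)}}{\rho_0}A_g(U_g(z))\,\mathbf a_g. \tag{4}$$
Each summand is the gradient of a function of $\langle\mathbf a_g,z\rangle$. The starting point of the block has $y'=0$ and satisfies
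$$\langle\mathbf a_g,z_0\rangle=B_tk_{t-1}q_0^{-t}\qquad\text{for each gate $g$ in layer }t.$$
This system is triangular, with at most two off-diagonal entries per row, and there are at most $2^D$ gates. So $\|z_0\|\le\omega2^{O(D)}\le1/4$ for large $C$.

As a function of $\langle\mathbf a_g,z\rangle$, each coefficient in (4) is piecewise linear and vanishes to the left of $0$. It has $O(1)$ corners, all in $(0,1/2)$, and its slopes are $O(k_t/k_{t-1})=O(\eta)$. The same is true of the guard's function $p$. Each $\mathbf a_g$ has at most four nonzero entries, and each coordinate occurs in at most three of these vectors, so $\sum_g\mathbf a_g\mathbf a_g^{\mathsf T}\preceq12\,\mathrm{Id}$. After we halve all the vectors, Lemma 4.2 applies for small $\eta$. It yields a Huber instance with the same trajectories and gradients. All numbers have polynomial length.

**Timing.** Let $\rho=\rho_0+\omega u$ with $u\in[-1,1]$. Then $(q/q_0)^t=1\pm O(\omega D)$ for $t\le D+1$. In the network block, write $z_j=q^jz_0-d_j$. All the summands in (4) are nonnegative, so $d_j\ge0$ coordinatewise. For $g$ in layer $t$,
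$$U_g(z_j)=B_t(1-q^jq_0^{-t})+\langle\mathbf a_g,d_j\rangle/k_{t-1}. \tag{5}$$
By the choice of $B$, the first term is at most $-2$ when $j<t$, and at least $4$ when $j>t$.

We claim that $A_g(U_g(z_j))=0$ whenever $j\ne t$. For $j>t$ this follows from $d_j\ge0$. For $j<t$ we use induction on $j$. Before time $j$, only gates in layers at most $j-1\le t-2$ have acted. So $d_j$ is supported on those layers, and the second term of (5) is zero. This proves the claim.

**Accuracy.** Let $v_g=A_g(U_g(z_{t(g)}))$. At time 1 the first gate reads $B_1(1-q/q_0)=u$. For $t\ge2$, the claim shows that the coordinate of $d_t$ at a gate $g'$ in layer $t-1$ is exactly $(\rho/\rho_0)k_{t-1}v_{g'}$. By (5), a gate $g$ in layer $t$ therefore reads
$$U_g(z_t)=\sum_{g'\text{ predecessor of }g}v_{g'}\pm O(\omega D).$$
Errors grow by at most a constant factor per layer. So the output gate's reading is within $\omega2^{O(D)}\le1/3$ of its argument in the network. Its activation removes this error. Thus $v_{\rm out}=1$ if $\sigma(u)$ falsifies $\Phi$, and $v_{\rm out}=0$ if $u=u^\tau$ for a satisfying assignment $\tau$.

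**Costs.** Define $E$ by $e^{-E}=k_Dr_u^{-D}$. Then $e^{-E}\le\omega^2$ and $E=\Theta(n)$. Put $T_{\rm hi}=(R-E)/\lambda(\mu\rho_u)$. For large $K$ we have $T_{\rm lo}\ge2D$ and $T_{\rm hi}-T_{\rm lo}=\Omega(R)$.

Let $\rho=\rho_0+\omega u$ as above, and let $D<t=O(R)$. Since $\omega R\le1$, we have $q^t=\Theta(q_u^t)$ and $r^t=\Theta(r_u^t)$. Only the quadratic terms act at time $t$. The fast coordinates of the network block have norm $O(q_u^t)$, because $\|d_{D+1}\|\le\omega^22^{O(D)}\le q^{D+1}$. The guard's fast coordinate is $q^t/4$. Moreover,
$$|y'_t|=(\rho/\rho_0)k_Dv_{\rm out}\,r^{t-D-1}=\Theta(v_{\rm out}e^{-E}r_u^t).$$
Hence
$$G_t=\Omega\big(q_u^t+v_{\rm out}e^{-E}r_u^t\big).$$
When $u\ge0$, the guard's slow coordinate is zero, and the matching upper bound holds. Taking $\sigma(\rho)=\sigma(u)$ and $\rho_\tau=\rho_0+\omega u^\tau$ proves the lemma for these step sizes.

For $\rho<\rho_0-\omega$, Lemma 3.3(a) applied to the guard gives $G_t=\Omega(\omega r_u^t)$. The cost is then at least $T_{\rm hi}-O(1)$, and $\sigma(\rho)$ may be arbitrary. ∎

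**Theorem 4.4 (Hardness of Beating the Largest Step).** *For every constant $\alpha\in[1,\Lambda)$, it is NP-hard to find a step size of cost at most $\lceil\alpha\,\mathrm{OPT}\rceil+1$ for a single Huber regression instance. Under the Exponential Time Hypothesis [6], this cannot be done in time $2^{o(H)}$ times a polynomial in the input length.*

*Proof.* Choose $a$ and $\mu$ with $\lambda(a\rho_u)>\alpha\lambda(\mu\rho_u)$. Given $\Phi$, apply Lemma 4.3 with $\nu=2^{-K'n}$. Take the integer constant $K'$ so large that $T_{\rm hi}-\alpha T_{\rm lo}=\Omega(n)$.

If $\Phi$ is satisfiable, the returned step size has cost at most $\alpha T_{\rm lo}+O(1)$. Otherwise every step size has cost at least $T_{\rm hi}-O(1)$. The cost of a rational step size can be computed exactly in polynomial time, since the update is piecewise affine with fixed rational coefficients. This decides satisfiability.

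The Exponential Time Hypothesis excludes a $2^{o(n)}$-time algorithm for 3-SAT. Since $H=O(n)$, the second claim follows. ∎

By Lemma 3.2, the threshold $\Lambda$ is exact, and time $2^{O(H)}$ times a polynomial suffices for $\alpha=1$.

**Theorem 4.5 (Sample Complexity for Huber Regression).** *For $\epsilon$ between 1 and a small constant times $H$, achieving error $\epsilon$ requires $\Omega(H^3/\epsilon^2)$ samples. This holds even for Huber regression instances with $O(H)$ variables and $O(H)$ data points.*

*Proof.* Apply Lemma 4.3 with $n=d=\lfloor R/K\rfloor$. Draw $(i,b)\sim\mathcal D_\tau$ and present the instance for the literal "$X_i=b$". The error of any $\rho$ is at least
$$(T_{\rm hi}-T_{\rm lo})\big(\mathcal L_\tau(\sigma(\rho))-\mathcal L_\tau(\tau)\big)-O(1).$$
Lemma 3.6 now gives $\epsilon+O(1)=\Omega(H\min\{1,\sqrt{H/s}\})$. ∎

These objectives are piecewise quadratic with $O(H)$ linear boundaries. So the upper bound of [10] is tight within a factor $O(\log H)$, even when gradient descent is a contraction.

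### 4.3 Analytic Losses

Call a loss *analytic* if $\psi'$ extends holomorphically to a strip around the real axis on which $\psi'''$ is bounded. Examples are the logistic loss $\ln(1+e^{-v})$ and two common substitutes for the Huber loss, $\ln\cosh v$ and $\sqrt{1+v^2}-1$.

We use the standard uniform convergence theorem (see [1, 5]). For a class of $[0,H]$-valued functions of pseudo-dimension $d$, a sample of size $O(H^2(d+1)/\epsilon^2)$ estimates all expectations to within $\epsilon$, with probability at least $2/3$.

**Theorem 4.6 (Learnability for Analytic Losses).** *Fix an analytic loss. For its regression instances, of any dimension and size, error $1+\epsilon$ is achievable from $O(H^2\log H/\epsilon^2)$ samples, with $O(H)$ runs of gradient descent per sample. If $\psi'$ can be evaluated to any given number of bits in polynomial time, then the learner runs in polynomial time.*

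*Proof.* We show that $G_t^2$ is close to a piecewise polynomial in $\rho$ of low degree, and then learn with these polynomials.

**Complex step sizes.** Let $F$ be the holomorphic extension of $\nabla f$, and let $J$ be its Jacobian. The conditions $\|\mathbf a_i\|\le1$ and $\sum_iw_i\mathbf a_i\mathbf a_i^{\mathsf T}\preceq\mathrm{Id}$ give
$$\|J(z)-J(\operatorname{Re}z)\|\le\sup|\psi'''|\cdot\|\operatorname{Im}z\|.$$
Choose a constant $\omega\le1$ so small that, on the convex set $\|\operatorname{Im}z\|\le\omega$, the map $F$ is holomorphic and this bound is at most $c/2$. On that set $F$ is 2-Lipschitz, and $z\mapsto z-\rho F(z)$ is $(1-c/2)$-Lipschitz for all $\rho\in I$.

Let $\delta=c\omega/6$, and let $\zeta$ be a complex step size with $|\zeta-\rho|\le\delta$. If $\|z_t(\zeta)-z_t(\rho)\|\le\omega$, then $\|F(z_t(\zeta))\|\le3$, and so
$$\|z_{t+1}(\zeta)-z_{t+1}(\rho)\|\le(1-c/2)\omega+3\delta=\omega.$$
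By induction these bounds hold for all $t$. Hence $\sum_jF_j(z_t(\zeta))^2$ is holomorphic and bounded by 9 on the disc $|\zeta-\rho|<\delta$. On the real axis it equals $G_t^2$. By Cauchy's estimate, the $k$th derivative of $G_t^2$ is bounded by $9\,k!\,\delta^{-k}$ throughout $I$.

**A surrogate cost.** Partition $I$ into $O(1)$ intervals of length at most $\delta/2$. On each, interpolate $G_t^2$ at $k$ equally spaced nodes. By the interpolation remainder formula, the error is at most $9\cdot2^{-k}$. With $k=O(H)$ we obtain piecewise polynomials $p_0,\dots,p_{H+1}$ such that $|p_t-G_t^2|<c\nu^2/4$. One run of $H+1$ iterations at each node supplies the values for all $t$. Define
$$\widehat{\mathrm{cost}}(\rho)=\min\{t:p_t(\rho)<(1-c/2)\nu^2\}.$$
If $t$ passes this test, then $G_t<\nu$. If $G_t\le\nu$, then $G_{t+1}^2\le(1-c)\nu^2$ by (1), so $t+1$ passes. Therefore
$$\mathrm{cost}\le\widehat{\mathrm{cost}}\le\mathrm{cost}+1. \tag{6}$$

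For each instance, the surrogate has $O(H^2)$ constant pieces. So $d$ instances give $O(dH^2)$ distinct vectors of surrogate costs, and the pseudo-dimension is $O(\log H)$. By uniform convergence and (6), minimizing the empirical surrogate cost achieves error $1+\epsilon$ with the stated number of samples.

**Running time.** Inequality (6) survives a further error of $c\nu^2/4$ in each $p_t$. Equispaced interpolation magnifies errors in the node values by at most $2^k$, so $O(H)$ correct bits per value suffice. These can be computed in polynomial time, since the real iteration is a contraction.

To minimize the surrogate, isolate the real roots of the nonzero polynomials $p_t-(1-c/2)\nu^2$, over all samples. Test the endpoints of the partition, and one rational point in each gap left by these endpoints and the roots. Because the inequality defining the surrogate is strict, no root in the interior of a partition interval is better than the points next to it. ∎

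## 5 Conclusions and Future Directions

Under the assumptions of Gupta and Roughgarden, their guarantee for gradient descent is the best possible, and their brute-force search is necessary. Contraction of the iterates does not make the step size easy to learn. For regression with small steps, analyticity of the loss does. Several questions remain.

1. Is the factor $\log H$ in Theorem 4.6 necessary?
2. Our Huber instances use many variables and exponentially small scales. Does tuning become tractable in fixed dimension, or after a random perturbation of the data?
3. Theorem 3.8 treats the condition number and the interval of step sizes as constants. What is the optimal error as a joint function of these parameters and $\nu$?

## A A Bad Example for Large Steps

The model of [5] also permits steps above $2/L$. Fix any $0<\rho_\ell<\rho_u$ with $\rho_u>2$, let $c\to0$, and put $\nu=c^{40}$. An instance is now a convex, 1-smooth function with minimizer $0$, together with a point $z_0$ of norm at most 1. It must satisfy
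$$\|z-\rho\nabla f(z)\|\le(1-c)\|z\|\qquad\text{for all $z$ and all }\rho\in I.$$
As in the analysis of [5], we stop when $\|z_t\|\le\nu$. Here $H=\Theta(c^{-1}\log c^{-1})$, so every logarithm suppressed in [5] is $O(\log H)$.

**Proposition A.1.** *In this model, for $\epsilon>0$ up to a small constant times $H$, error $1+\epsilon$ requires $\Omega(H^3/(\epsilon^2\log H))$ samples.*

*Proof.* By Lemma 3.7, it suffices to show that the instances are $(\Omega(H),\Omega(1/c))$-programmable. Put
$$\mu=2c/\rho_\ell,\qquad a=2\mu,\qquad \rho_w=\rho_u-2c^2,\qquad \rho_0=\rho_u-c^2.$$
Use the construction of Lemma 3.3 with $\eta=c^5$, taking $b_1,b_2$ at the midpoints of their ranges. The gaps have width $\Theta(c)$, so $p$ is $O(c^4)$-Lipschitz. The lemma's description of the iterates holds with the same proof.

Take two copies on disjoint coordinates. The first is a guard, with $h(\rho)=c^5\min\{c^2,(\rho_0-\rho)_+\}$. To the second, whose $h$ is chosen below, add an amplifier $\chi(\xi)\Psi(y)$ defined as follows.

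Let $J=2\lceil1/c\rceil$. For $t\le J+2$, the intervals $X_t=\{q^t/4:\rho\in[\rho_w,\rho_u]\}$ have length $O(c^2)$. They are separated by $\Omega(c)$ and lie at distance $\Omega(1)$ from $0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on the convex hull of $X_2,\dots,X_{J+1}$, and supported strictly between $X_{J+2}$ and $X_1$. We can take $|\chi'|,|\chi''|=O(c^{-2})$.

Fix a constant $b\in(2/\rho_u,1)$. Let $\Psi$ be even with $\Psi(0)=0$. Let $\Psi'(y)$ equal $by$ on $[0,c^5]$, decrease linearly to $0$ at $y=1$, and vanish afterwards.

Almost everywhere, the Hessian of the whole objective is within $O(c^3)$ of a diagonal matrix with entries in $[\mu,a+b]$. So the objective is convex and 1-smooth. The nonquadratic terms have a gradient of norm $O(c^3)$ that vanishes on a ball of constant radius about $0$. The quadratic terms alone contract by a factor $1-2c$. The progress condition follows.

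Let $\rho\in[\rho_w,\rho_u]$. While $|y|\le c^5$, each of the $J$ iterations starting at time 2 multiplies the second copy's $y$ by $1-\rho\mu-\rho b$ and its $\xi$ by $q$. Provided that $y_{J+2}\le c^5$, we get
$$y_t=\rho h(\rho)\,\Gamma(\rho)\,r^{t-J-2}\quad\text{for }t\ge J+2,\qquad \Gamma(\rho)=(\rho\mu+\rho b-1)^J=e^{\Theta(1/c)}.$$

Let $T_0=\ln(1/\nu)/(\mu\rho_u)=\Theta(H)$. Choose integers $T$ and $\Delta=\Theta(H)$ with $[T,T+2\Delta]\subset[0.6T_0,0.7T_0]$. Given $\varphi$ on $W=[\rho_0,\rho_u]$ as in Definition 3.5, extend it by a constant to $[\rho_w,\rho_0]$. Define $h>0$ on $[\rho_w,\rho_u]$ by
$$2(q^\varphi/4)^2+(\rho h\Gamma r^{\varphi-J-2})^2=\nu^2,$$
and let $h$ be constant to the left of $\rho_w$. This is possible because $q^\varphi\le\nu$. It gives $y_{J+2}\le\nu r^{-\varphi}\le c^{12-o(1)}$, as required.

The function $h$ has size $e^{-\Omega(1/c)}$, and its logarithmic partial derivatives in $\rho$ and $\varphi$ are at most polynomial in $1/c$. So $h$ is $c^5$-Lipschitz when $d$ is a small enough constant times $1/c$.

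On $W$, the guard's slow coordinate is zero and the cost is $\lceil\varphi\rceil$. On $[\rho_w,\rho_0]$, that coordinate only increases the norm, so the cost is at least $T+2\Delta$. For $\rho<\rho_w$ and $2\le t\le0.7T_0$, it is at least $\rho_\ell c^7r_u^t\ge c^{35+o(1)}>\nu$, so the cost exceeds $T+2\Delta$. This verifies Definition 3.5. ∎
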